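# Multilevel Optimization at the Cost of One Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for inverse problems often iterate a map that can only be approximated, with error $l^{-\alpha}$ at cost $l$. For a contraction with factor $1-1/\kappa$, the optimal level schedule of Weissmann, Wilson and Zech reaches accuracy $\varepsilon$ at a cost of order $\kappa\cdot(\kappa/\varepsilon)^{1/\alpha}$. We show that the leading factor $\kappa$ can be removed for smooth maps. If the derivative is $M$-Lipschitz and $\alpha<2$, a deterministic method replaces this factor by $\min\{\kappa,1+\sqrt{M\kappa\varepsilon}\}$ in every Banach space, and by $1+o(1)$ as $M\kappa\varepsilon\to0$. The approximations need not even be continuous. We prove a matching lower bound on $\ell^1$ for all randomized algorithms, and we determine the optimal randomized cost in infinite-dimensional Hilbert spaces. We also give a method that knows none of the parameters and comes arbitrarily close to the best asymptotic constant for each differentiable map.

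**Keywords:** multilevel methods, optimization, inverse problems, oracle complexity

## 1 Introduction

In an inverse problem governed by a differential equation, most of the work goes into evaluating the forward model. The model is available at many resolutions, so a solver has to decide which of its evaluations should be accurate.

Weissmann, Wilson and Zech [1] study this question for iterations $x_{k+1}=\Psi_{l_k}(x_k)$ in which step $k$ costs $l_k$ and the error obeys
$$e_{k+1}\le c\,e_k+l_k^{-\alpha},\qquad c=1-1/\kappa. \tag{1}$$
Their main result [1, Theorem 3.10] states that geometrically growing levels reach error $\varepsilon$ at cost $O(\varepsilon^{-1/\alpha})$, and that this is the best order among level schedules. With the dependence on $\kappa$ displayed, the cost is of order $\kappa(\kappa/\varepsilon)^{1/\alpha}$. This amounts to about $\kappa$ evaluations at the finest level. For gradient descent $\kappa$ is the condition number, which is large when the regularization is weak.

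Optimal schedules for more general recursions are derived in [2]. The closest later work is that of Paing and Jacot [3], who combine gradient methods with a randomized multilevel estimator; see also [4]. For $\alpha<1/2$ they show that strongly convex minimization costs about as much as one accurate gradient. For $\alpha\ge1/2$, which includes the finite element example of [1], their bounds retain a factor that grows with $\kappa$. We remove this factor for all $\alpha<2$, without randomization, when the Hessian is Lipschitz and $\varepsilon$ lies below an explicit threshold.

Several ingredients are classical. Solving an auxiliary problem with a rescaled residual is a form of defect correction [5], used in nonlinear multigrid [6] and in iterative refinement [7]. Difference quotients of cheap approximations occur in Jacobian-free Newton methods [8]. Newton steps inside a proximal loop, and the exponent $2/3$ that appears below, are familiar from [9]. The estimator in Theorem 3.5 is that of [3], which goes back to [10, 11]. Our lower bounds use hidden chains [12, 13] built from shift maps [14, 15]. The new elements are a recursion that combines the algorithmic tools without logarithmic loss, and the resulting sharp dependence on $\kappa$, $M$ and $\varepsilon$.

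**Contributions.**

- For smooth contractions we reduce the cost in [1] by a factor of up to order $\kappa$. When $\alpha<2$ and $M\kappa\varepsilon\to0$, the whole computation costs $1+o(1)$ times a single evaluation that no algorithm can avoid.
- We prove optimality among all algorithms, rather than among level schedules. For $\alpha<2$ the bounds match up to constants depending only on $\alpha$, both on $\ell^1$ and on infinite-dimensional Hilbert spaces. The threshold $2$ cannot be raised.
- We give a method that attains the rate of [1] under (1) alone, without knowing $c$, $\alpha$ or $e_0$. If the map is differentiable at the solution, it also comes arbitrarily close to the optimal constant, for every $\alpha>0$.

**Outline.** §2 introduces a running example. §3 contains the upper and lower bounds, and §4 treats unknown parameters. Proofs are collected in the appendices.

**Notation.** We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $\alpha$ and, where it occurs, on the exponent $\beta$. We write $f\simeq g$ if this holds in both directions. Throughout, $p:=1/\alpha$ and $\mathcal X\neq\{0\}$ is a real Banach space.

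## 2 Inverse problems

Let $\mathcal X$ be a Hilbert space, and let $y\in\mathbb R^{n_y}$ be an observation of $F(x)$ with noise covariance $\Gamma$. Tikhonov regularization estimates $x$ by minimizing
$$\Phi(x)=\tfrac12\|\Gamma^{-1/2}(F(x)-y)\|^2+\tfrac\mu2\|x\|^2 .$$
Discretizing $F$ produces approximate gradients.

**Example 2.1.** Suppose that $\Phi$ is $\mu$-strongly convex and $L$-smooth, with $L\ge2\mu$, and that its Hessian is $M_\Phi$-Lipschitz. As in [1, Example 3.3], suppose that an approximation $g_l$ with $\sup_x\|g_l(x)-\nabla\Phi(x)\|\le l^{-\alpha}$ can be evaluated at cost $l$. If $F$ is linear, every $M_\Phi>0$ is admissible. The elliptic problem in [1] has linear $F$ and discretization rate $\alpha=1$.

## 3 A multilevel framework for smooth contractions

**Assumption 3.1.** Let $\kappa\ge2$, $c=1-1/\kappa$ and $M,\alpha>0$. The maps $\Psi,\Psi_l:\mathcal X\to\mathcal X$, $l>0$, satisfy the following for all $x,y$.

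1. **Contraction:** $\|\Psi(x)-\Psi(y)\|\le c\|x-y\|$.
2. **Accuracy and cost:** $\|\Psi_l(x)-\Psi(x)\|\le l^{-\alpha}$, and one evaluation of $\Psi_l$ costs $l$.
3. **Smoothness:** $\Psi$ is Fréchet differentiable and $\|\Psi'(x)-\Psi'(y)\|\le M\|x-y\|$.

For fixed $M$ and $\alpha$, we denote this class of problems by $\mathcal P(\kappa)$, and the fixed point of $\Psi$ by $x_*$. Items 1 and 2 imply (1) for $e_k=\|x_k-x_*\|$. As in [1], levels are real numbers and only evaluations are charged.

An *algorithm* is given the parameters, a point $x_0$ and a bound $R\ge\|x_0-x_*\|$. It adaptively chooses finitely many pairs $(x,l)$, observes the values $\Psi_l(x)$, and returns a point $\hat x$. It has *budget* $B$ if its levels always sum to at most $B$.

**Definition 3.2 (Optimal cost).** For each $R$, take the infimum of the budgets of deterministic algorithms that achieve $\|\hat x-x_*\|\le\varepsilon$ on every problem in $\mathcal P(\kappa)$ with $\|x_0-x_*\|\le R$. The supremum of this quantity over $R$ is $\mathrm{cost}_{\rm det}(\varepsilon)$. We define $\mathrm{cost}_{\rm ran}(\varepsilon)\le\mathrm{cost}_{\rm det}(\varepsilon)$ in the same way, using randomized algorithms that succeed with probability at least $2/3$.

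The results depend on the dimensionless number
$$h:=M\kappa\varepsilon .$$

### 3.1 Level schedules

A level schedule cannot exploit smoothness. Following [1, Appendix D], take $\Psi(x)=cx$ and $\Psi_l(x)=cx+l^{-\alpha}$ on $\mathbb R$, with $x_0\ge2\varepsilon$. If $x_n\le\varepsilon$, then $c^n\le1/2$ and $\sum_{k<n}c^{n-1-k}l_k^{-\alpha}\le\varepsilon$. Hölder's inequality gives
$$\sum_{k<n}l_k\ \ge\ \varepsilon^{-p}\Big(\sum_{j<n}c^{j/(1+\alpha)}\Big)^{1+p}\ \ge\ 2^{-1-p}\,\kappa\,(\kappa/\varepsilon)^{p}.$$
So every schedule pays the factor $\kappa$, even for a linear map in one dimension.

### 3.2 Amplified corrections

Our basic step measures a residual accurately and multiplies it by a large number $K$. It then solves a shifted problem coarsely and divides the resulting displacement by $K$. The division also reduces the error of the coarse solve.

**Lemma 3.3.** Let Assumption 3.1 hold and set $\varrho=1/(M\kappa)$. Suppose that $\|y-x_*\|\le r\le\varrho$, $\kappa l^{-\alpha}\le r/2$ and $K\ge1$. Put $g=\Psi_l(y)-y$, and let $z$ lie within distance $\sigma$ of the fixed point of $x\mapsto\Psi(x)+Kg$. Then $y^+=y+(z-y)/K$ satisfies
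$$\|y^+-x_*\|\le\kappa l^{-\alpha}+\frac{\sigma+r}{K}+\frac{3Kr^2}{\varrho}. \tag{2}$$

*Proof.* See Appendix A.1. ∎

The lemma applies only within distance $\varrho$ of the solution. Farther away we take proximal steps, whose subproblems have a smaller $\kappa$ and hence a larger $\varrho$. Applying the two reductions recursively gives our main result.

**Theorem 3.4 (Deterministic convergence).** Let $0<\beta\le1/2$ and $\beta<1/\alpha$. In every Banach space and for all $\varepsilon>0$,
$$\mathrm{cost}_{\rm det}(\varepsilon)\lesssim(\kappa/\varepsilon)^{1/\alpha}\min\big\{\kappa,\ 1+\kappa(M\varepsilon/\kappa)^\beta\big\}. \tag{3}$$
In particular, for $\alpha<2$,
$$\mathrm{cost}_{\rm det}(\varepsilon)\lesssim(\kappa/\varepsilon)^{1/\alpha}\min\{\kappa,\ 1+\sqrt h\}. \tag{4}$$
If $\alpha<2$ and $h\le1$, then, with $C$ depending only on $\alpha$,
$$\mathrm{cost}_{\rm det}(\varepsilon)\le(1+Ch^{1/10})\,(\kappa/\varepsilon)^{1/\alpha}. \tag{5}$$

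*Proof.* See Appendix A.2. ∎

These bounds are global, since they do not depend on the initial distance $R$.

### 3.3 Hilbert spaces

In a Hilbert space, randomization can reduce the cost further when $h$ is large. For $N\ge2$ let
$$\Lambda(N):=\begin{cases}1,&\alpha<1/2,\\ \log^2N,&\alpha=1/2,\\ N^{1-1/(2\alpha)},&\alpha>1/2,\end{cases}\qquad\text{and set}\qquad\kappa_{\rm eff}:=\min\{\kappa,\ 2+h^{2/3}\}.$$

**Theorem 3.5 (Randomized convergence).** If $\mathcal X$ is a Hilbert space and $\alpha<2$, then for all $\varepsilon>0$,
$$\mathrm{cost}_{\rm ran}(\varepsilon)\lesssim(\kappa/\varepsilon)^{1/\alpha}\Lambda(\kappa_{\rm eff}).$$

*Proof.* See Appendix A.3. ∎

### 3.4 Optimality

**Theorem 3.6 (Lower bounds).** Let $\alpha,M,\varepsilon>0$ and $\kappa\ge2$.

(a) In every Banach space, $\mathrm{cost}_{\rm ran}(\varepsilon)\ge(\kappa/\varepsilon)^{1/\alpha}$.

(b) For $\mathcal X=\ell^1$ and $\beta_*=\min\{1/2,1/\alpha\}$,
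$$\mathrm{cost}_{\rm ran}(\varepsilon)\gtrsim(\kappa/\varepsilon)^{1/\alpha}\min\big\{\kappa,\ 1+\kappa(M\varepsilon/\kappa)^{\beta_*}\big\}.$$

(c) In every infinite-dimensional Hilbert space, $\mathrm{cost}_{\rm ran}(\varepsilon)\gtrsim(\kappa/\varepsilon)^{1/\alpha}\Lambda(\kappa_{\rm eff})$.

*Proof.* See Appendix B. ∎

Part (a) is a standard two-point bound, as in [3, Theorem 7]. It shows that the leading constant in (5) is exact. For $\alpha<2$, parts (b) and (c) show that (4) and Theorem 3.5 are sharp jointly in $\kappa$, $M$ and $\varepsilon$. For $\alpha\ge2$, the exponent in (3) can be taken arbitrarily close to the one in (b). Taking $M\ge\kappa/\varepsilon$ in (b) shows that the factor $\kappa$ of [1] cannot be removed in general without a bound on $M$.

**Remark 3.7.** The threshold $\alpha=2$ cannot be raised, even in Hilbert space. Let $\alpha>2$ and $h=1$. Since the cost is nonincreasing in the tolerance, (c) gives
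$$\mathrm{cost}_{\rm ran}(\varepsilon)\ge\mathrm{cost}_{\rm ran}(\sqrt\kappa/M)\gtrsim\kappa M^p=\kappa^{1-2/\alpha}(\kappa/\varepsilon)^{1/\alpha}.$$

**Example 3.8 (Example 2.1, continued).** Take $\Psi=\mathrm{Id}-\nabla\Phi/L$ and $\Psi_l=\mathrm{Id}-g_{lL^{-p}}/L$. Assumption 3.1 holds with $\kappa=L/\mu$ and $M=M_\Phi/L$, with all costs multiplied by $L^{-p}$. For $1/2<\alpha<2$, the bounds for reaching distance $\varepsilon$ compare as follows.

| Method | Order of the cost divided by $(\mu\varepsilon)^{-1/\alpha}$ |
|---|---|
| Multilevel gradient descent [1] | $\kappa$ |
| Randomized accelerated method [3] | $\kappa^{1/2-1/(4\alpha)}$, up to a logarithm |
| Theorem 3.4 | $1+\sqrt{M_\Phi\varepsilon/\mu}$ |

Only the last row uses the Lipschitz Hessian. It is independent of $L$ and is bounded once $\varepsilon\le\mu/M_\Phi$. For linear $F$ and $\alpha=1$, the three costs scale with the regularization parameter as $\mu^{-2}$, $\mu^{-5/4}$ and $\mu^{-1}$.

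## 4 Multilevel optimization with unknown parameters

The schedule of [1] depends on $c$, $\alpha$ and $e_0$. The following method needs only a starting point, a budget $B\ge3$ and a freely chosen $\theta\in(0,1)$. Set $n=\lceil\log^2B\rceil$.

1. For $k=0,\dots,n-1$, compute $x_{k+1}=\Psi_{l_k}(x_k)$ with $l_k=\dfrac{\theta B}{2(n-k)(n-k+1)}$. Put $y=x_n$.
2. Compute $v_0=\Psi_{(1-\theta)B}(y)-y$.
3. For $k=0,\dots,n-1$, compute
$$v_{k+1}=n\|v_k\|\Big(\Psi_{\theta B/(2n)}\Big(y+\frac{v_k}{n\|v_k\|}\Big)-y\Big),$$
with $v_{k+1}=0$ if $v_k=0$.
4. Return $\hat x_B=y+\sum_{k=0}^nv_k$.

The method makes at most $2n+1$ evaluations and costs at most $B$. All its levels tend to infinity with $B$.

**Theorem 4.1 (Parameter-free convergence).** Fix the problem, $x_0$ and $\theta$, with arbitrary $c\in(0,1)$ and $\alpha>0$. Let $B\to\infty$.

(a) For any error quantity satisfying (1), the point $y$ has error $O(B^{-\alpha})$. If $\|\Psi_l(x)-x_*\|\le c\|x-x_*\|+l^{-\alpha}$ for all $x$ and $l$, then also $\|\hat x_B-x_*\|=O(B^{-\alpha})$.

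(b) Suppose that items 1 and 2 of Assumption 3.1 hold and that $\Psi$ is Fréchet differentiable at the single point $x_*$. With $H=(\mathrm{Id}-\Psi'(x_*))^{-1}$,
$$\|\hat x_B-x_*\|\le(1+o(1))\,\|H\|\,\big((1-\theta)B\big)^{-\alpha}.$$

(c) Under the hypotheses of (b), consider any randomized algorithm with budget $B$. There are a vector $b$ with $\|b\|=B^{-\alpha}$ and approximations of $\Psi+b$ satisfying item 2 on which its expected error is at least $(1-o(1))\|H\|B^{-\alpha}$.

*Proof.* See Appendix A.4. ∎

The locally optimal cost for a given map is therefore asymptotic to $(\|H\|/\varepsilon)^{1/\alpha}$, where $\|H\|\le\kappa$. The method attains it up to the factor $1/(1-\theta)$. This parallels the asymptotic efficiency of averaged stochastic approximation [16].

## 5 Conclusion

For smooth contractions and $\alpha<2$, the cost in units of one fine evaluation is controlled by $M\kappa\varepsilon$, and it tends to one as this number tends to zero. The gain over [1] uses structure beyond (1), and we do not claim it for the particle methods treated there. We have not determined the optimal cost up to constants for $\alpha\ge2$, nor the deterministic cost in Hilbert space for large $h$. The lower bounds in Theorem 3.6(b) and (c) concern general contractions, and gradient maps may be cheaper.

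## References

[1] S. Weissmann, A. Wilson, J. Zech. Multilevel optimization for inverse problems. arXiv:2204.13732, 2022.

[2] G. Van Dessel, F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.

[3] A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[4] Y. Hu, J. Wang, X. Chen, N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.

[5] H. J. Stetter. The defect correction principle and discretization methods. *Numer. Math.* 29, 1978.

[6] W. Hackbusch. *Multi-Grid Methods and Applications.* Springer, 1985.

[7] A. Gleixner, D. Steffy, K. Wolter. Iterative refinement for linear programming. *INFORMS J. Comput.* 28, 2016.

[8] P. Brown, H. Walker, R. Wasyk, C. Woodward. On using approximate finite differences in matrix-free Newton–Krylov methods. *SIAM J. Numer. Anal.* 46, 2008.

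[9] R. Monteiro, B. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.* 22, 2012.

[10] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[11] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

[12] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[14] J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[15] M. Bravo, J. P. Contreras. Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. arXiv:2403.12338, 2024.

[16] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

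## Appendix A. Proofs of the convergence results

### A.1 Proof of Lemma 3.3

Let $A=\Psi'(x_*)$ and $H=(\mathrm{Id}-A)^{-1}$. Then $\|A\|\le c$, $\|H\|\le\kappa$, and
$$\Psi(x)=x_*+A(x-x_*)+q(x),\qquad\|q(x)\|\le\tfrac M2\|x-x_*\|^2 .$$
Since $g=-(\mathrm{Id}-A)(y-x_*)+q(y)+\Psi_l(y)-\Psi(y)$, we obtain
$$\|y-x_*+Hg\|\le\kappa l^{-\alpha}+\frac{r^2}{2\varrho}\le r.$$
In particular $\|Hg\|\le2r$.

The point $w=x_*+KHg$ satisfies $\Psi(w)+Kg-w=q(w)$. Because $\Psi+Kg$ is a $c$-contraction, its fixed point lies within $\kappa\|q(w)\|\le2K^2r^2/\varrho$ of $w$. Hence $\|z-w\|\le\sigma+2K^2r^2/\varrho$. The estimate (2) now follows from $K\ge1$ and the identity
$$y^+-x_*=(y-x_*+Hg)+\frac{z-w}{K}-\frac{y-x_*}{K}.\qquad∎$$

### A.2 Proof of Theorem 3.4

Let $W(\kappa,\tau)$ denote $\mathrm{cost}_{\rm det}(\kappa\tau)$ for the class $\mathcal P(\kappa)$. It is nonincreasing in $\tau$. For a given $R$, each reduction below makes a bounded number of calls, so it does not matter whether the infima in Definition 3.2 are attained.

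**Step 1: geometric levels.** We first recall the argument of [1] in a convenient form. Let $T$ be a $(1-1/N)$-contraction, $N\ge2$, that can be evaluated with error $\delta$ at cost $w(\delta)$. Start within $2r$ of its fixed point and take $\lceil2N\rceil\le3N$ steps with error $r/(2N)$ each. The iterates stay within $2r$, and the last one is within $2re^{-2}+r/2\le r$. Using $r=2^j\varepsilon$ for decreasing $j$, we reach accuracy $\varepsilon$ at cost at most
$$3N\sum_{j\ge0}w\big(2^j\varepsilon/(2N)\big). \tag{6}$$
For $T=\Psi$ this gives
$$W(\kappa,\tau)\lesssim\kappa\tau^{-p}. \tag{7}$$

**Step 2: proximal reduction.** Let $2\le\lambda\le\kappa$. For $y\in\mathcal X$, let $T(y)$ be the fixed point of
$$x\mapsto\lambda^{-1}y+(1-\lambda^{-1})\Psi(x). \tag{8}$$
Replacing $\Psi$ by $\Psi_l$ in (8) gives approximations with which this problem belongs to $\mathcal P(\lambda)$. We have $T(x_*)=x_*$. Subtracting the equations for two values of $y$ shows that $T$ has Lipschitz constant at most
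$$\frac1{\lambda-(\lambda-1)c}=1-\frac1N,\qquad N:=1+\frac{\kappa}{\lambda-1}\in\Big[\frac\kappa\lambda,\frac{3\kappa}\lambda\Big].$$
Since $\|y-T(y)\|\le2\|y-x_*\|$, an initial radius for (8) is known at every iterate. We may thus use $w(\delta)=W(\lambda,\delta/\lambda)$ in (6), and obtain
$$W(\kappa,\tau)\le\frac{9\kappa}{\lambda}\sum_{j\ge0}W(\lambda,2^j\tau/6). \tag{9}$$

**Step 3: repeated correction.** Let $\tau\le\tau_0\le1/(400M\kappa^2)$ and put $\sigma=\kappa\tau_0\le\varrho/400$. Given $\|y-x_*\|\le r\le\sigma$, apply Lemma 3.3 with $K=16\sigma/r$ and $\kappa l^{-\alpha}=r/4$. The new error is at most
$$\frac r4+\frac r8+\frac{48r}{400}\le\frac r2 .$$
The shifted problem belongs to $\mathcal P(\kappa)$, and its fixed point is within the known distance $r+\kappa K\|g\|$ of $y$. So this halving costs at most $(4\kappa/r)^p+W(\kappa,\tau_0)$.

One initial solve to accuracy $\sigma$, followed by $\lceil\log_2(\tau_0/\tau)\rceil$ halvings, gives
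$$W(\kappa,\tau)\le C\tau^{-p}+\big(2+\log_2(\tau_0/\tau)\big)W(\kappa,\tau_0), \tag{10}$$
with $C$ depending only on $\alpha$.

**Step 4: induction.** Define $\tau_\kappa=\kappa^{-1/\beta}/(400M)$. Since $\beta\le1/2$, this is an admissible $\tau_0$ in (10). We claim that, for some $C_*$ depending only on $\alpha$ and $\beta$,
$$W(\kappa,\tau)\le C_*\tau^{-p}(\tau/\tau_\kappa)^\beta\qquad\text{for all }\kappa\ge2,\ \tau\ge\tau_\kappa. \tag{11}$$
We use induction on $\lfloor\log_2\kappa\rfloor$. Let $Q\ge2$ be a constant to be fixed below, and set
$$u=(\tau/\tau_\kappa)^\beta\ge1,\qquad\lambda=\frac{\kappa}{Qu},\qquad\text{so that}\qquad\tau_\lambda=Q^{1/\beta}\tau .$$
If $\lambda<2$, then $\kappa<2Qu$, and (7) gives $W(\kappa,\tau)\lesssim Qu\tau^{-p}$. This covers the base case $\kappa<4$.

Otherwise $2\le\lambda\le\kappa/2$, so (11) is available for $\lambda$. We split the sum in (9) according to the size of $t_j=2^j\tau/6$. The implied constants below do not depend on $Q$ or $C_*$.

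- Because $\beta<p$, the terms with $t_j\ge\tau_\lambda$ sum to at most
$$C_*\tau_\lambda^{-p}\sum_{t_j\ge\tau_\lambda}(t_j/\tau_\lambda)^{\beta-p}\lesssim C_*\tau_\lambda^{-p}.$$
- There are $\lesssim\log Q$ terms with $t_j<\tau_\lambda$. By (10) and (11), each is $\lesssim t_j^{-p}+C_*\tau_\lambda^{-p}\log Q$.

Thus, for both ranges of $\lambda$ and some $C_1=C_1(\alpha,\beta)$,
$$W(\kappa,\tau)\le C_1u\tau^{-p}\big(Q+C_*Q^{1-p/\beta}\log^2Q\big).$$
Since $p/\beta>1$, we can fix $Q$ with $C_1Q^{1-p/\beta}\log^2Q\le1/2$. The choice $C_*=2C_1Q$ then proves (11).

For $\tau<\tau_\kappa$, (10) and (11) give
$$W(\kappa,\tau)\lesssim\tau^{-p}+\big(2+\log_2(\tau_\kappa/\tau)\big)\tau_\kappa^{-p}\lesssim\tau^{-p}.$$
Hence $W(\kappa,\tau)\lesssim\tau^{-p}(1+\kappa(M\tau)^\beta)$ for all $\tau>0$. Together with (7) this proves (3). Taking $\beta=1/2$ gives (4).

**Step 5: the leading constant.** Let $\alpha<2$. For $10^{-5}\le h\le1$, (5) follows from (4). For $h<10^{-5}$, apply Lemma 3.3 once, with
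$$r=\sigma=\varepsilon h^{-1/5},\qquad K=h^{-2/5},\qquad\kappa l^{-\alpha}=\varepsilon(1-5h^{1/5}).$$
Its hypotheses hold because $r/\varrho=h^{4/5}\le1$ and $\varepsilon\le r/10$. The right side of (2) equals $\varepsilon$. By (4), computing $y$ and $z$ costs $\lesssim(\kappa/r)^p=h^{p/5}(\kappa/\varepsilon)^p$. The single fine evaluation costs $(1-5h^{1/5})^{-p}(\kappa/\varepsilon)^p$. Since $p>1/2$, (5) follows. ∎

### A.3 Proof of Theorem 3.5

If $\kappa_{\rm eff}>\kappa/2$, put $T=\Psi$, $N=\kappa$ and $\lambda=1$. Otherwise put $\lambda=\kappa/\kappa_{\rm eff}\in[2,\kappa]$, and take $T$ and $N$ from Step 2 above. In the second case $h\le\kappa_{\rm eff}^{3/2}$, and so $M\lambda=h/(\kappa_{\rm eff}\varepsilon)\le\sqrt N/\varepsilon$.

In both cases $T$ is a $(1-1/N)$-contraction with fixed point $x_*$, where $N\simeq\kappa_{\rm eff}$ and $\lambda N\simeq\kappa$. It can be evaluated deterministically with error $\delta$ at cost
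$$\lesssim(\lambda/\delta)^p\Big(1+\big(\sqrt N\delta/\varepsilon\big)^{1/2}\Big). \tag{12}$$
This is immediate in the first case, and follows from (4) for $\mathcal P(\lambda)$ in the second.

**The iteration.** Set
$$J=\lceil\log_2\sqrt N\rceil,\qquad S=\sum_{j=0}^J2^{(1-p/2)j},\qquad\pi_j=\min\{1,\ S\,2^{(1+p/2)j}/N\}.$$
Then $N^{1-p/2}\le S^2\simeq\Lambda(N)$. Let $q=1-1/(2N)$ and $r_k^2=R^2q^k/20$. In step $k$, let $T_j$ be a deterministic approximation of $T$ with error $\delta_j=2^jr_k/N$. With fresh independent Bernoulli variables $\xi_j$ of mean $\pi_j$, define
$$x_{k+1}=T_J(x_k)+\sum_{j<J}\frac{\xi_j}{\pi_j}\big(T_j(x_k)-T_{j+1}(x_k)\big).$$
A difference is computed only when $\xi_j=1$. Each difference has norm at most $3\delta_j$. Consequently $\|x_k-x_*\|$ has a known deterministic bound, which supplies the initial radii for the inner solves.

**Error.** Given $x_k$, the mean of $x_{k+1}$ is $T_0(x_k)$, and its variance is at most
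$$\sum_{j:\,\pi_j<1}9\delta_j^2/\pi_j\le9r_k^2/N.$$
By convexity of the square, $\|T_0(x_k)-x_*\|^2\le(1-1/N)\|x_k-x_*\|^2+r_k^2/N$. Therefore
$$\mathbb E\|x_{k+1}-x_*\|^2\le(1-1/N)\,\mathbb E\|x_k-x_*\|^2+10r_k^2/N,$$
and induction yields $\mathbb E\|x_k-x_*\|^2\le R^2q^k$. Stop at the first $n$ with $R^2q^n\le\varepsilon^2/6$. The error then exceeds $\varepsilon$ with probability at most $1/6$.

**Cost.** For $k<n$ we have $r_k^2>\varepsilon^2/120$ and $r_k\le\sqrt N\delta_J\le2r_k$. By (12), the expected cost of step $k$ is
$$\lesssim\lambda^p\sqrt{r_k/\varepsilon}\,\Big(\delta_J^{-p}+\sum_{j<J}\pi_j\delta_j^{-p}\Big)\lesssim\lambda^pN^{p-1}S^2\,\varepsilon^{-1/2}r_k^{1/2-p}.$$
Since $p>1/2$, a geometric sum gives $\sum_{k<n}r_k^{1/2-p}\lesssim N\varepsilon^{1/2-p}$. The total expected cost is thus $\lesssim(\kappa/\varepsilon)^p\Lambda(\kappa_{\rm eff})$. Abort before the cost exceeds six times this bound. By Markov's inequality, this adds at most $1/6$ to the failure probability. ∎

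### A.4 Proof of Theorem 4.1

**(a)** Unrolling (1) gives
$$e_n\le c^ne_0+\Big(\frac2{\theta B}\Big)^\alpha\sum_{j\ge1}c^{j-1}\big(j(j+1)\big)^\alpha=O(B^{-\alpha}),$$
because $c^n$ decays faster than any power of $B$.

Under the second hypothesis, $r:=\|y-x_*\|$ and $\|v_0\|$ are therefore $O(B^{-\alpha})$. Moreover, uniformly in $k$,
$$\|v_{k+1}\|\le n\|v_k\|\Big(c\big(r+\tfrac1n\big)+r+\big(\tfrac{2n}{\theta B}\big)^\alpha\Big)=(c+o(1))\|v_k\|.$$
Hence $\sum_k\|v_k\|=O(B^{-\alpha})$ and $\|v_n\|=o(B^{-\alpha})$. This proves (a).

**(b)** Let $A=\Psi'(x_*)$. The points queried in step 3 lie within $r+1/n$ of $x_*$. Both $r$ and the evaluation errors are $o(1/n)$. Differentiability at $x_*$ thus gives $\|v_{k+1}-Av_k\|\le o(1)\|v_k\|$, uniformly in $k$. It follows that
$$(\mathrm{Id}-A)\sum_{k=0}^nv_k=v_0+\sum_{k<n}(v_{k+1}-Av_k)-Av_n=v_0+o(B^{-\alpha}).$$
With $\xi=\Psi_{(1-\theta)B}(y)-\Psi(y)$, we also have
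$$v_0=-(\mathrm{Id}-A)(y-x_*)+\xi+o(B^{-\alpha}).$$
Together these give $\hat x_B-x_*=H\xi+o(B^{-\alpha})$, where $\|\xi\|\le((1-\theta)B)^{-\alpha}$.

**(c)** Choose a unit vector $u$ with $\|Hu\|\ge(1-1/B)\|H\|$. For both maps $\Psi\pm B^{-\alpha}u$, use $\Psi$ as the approximation at levels $l\le B$, and the exact map at higher levels. The output of the algorithm has the same law on the two problems.

Their fixed points $x_\pm$ lie within $\kappa B^{-\alpha}$ of $x_*$. Hence $x_\pm=x_*\pm B^{-\alpha}Hu+o(B^{-\alpha})$. By the triangle inequality, one of the two expected errors is at least $\|x_+-x_-\|/2$. ∎

## Appendix B. Proof of Theorem 3.6

Throughout, $x_0=0$.

**Part (a).** Let $B<(\kappa/\varepsilon)^p$ and let $u$ be a unit vector. Both maps $x\mapsto cx\pm B^{-\alpha}u$ admit the approximation $x\mapsto cx$ at all levels $l\le B$. Their fixed points are $2\kappa B^{-\alpha}>2\varepsilon$ apart. So an algorithm with budget $B$ succeeds with probability at most $1/2$ on one of them.

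We prove (b) and (c) together. Put $s=1$ for $\ell^1$ and $s=2$ for a Hilbert space. In the latter case, coordinates refer to a fixed orthonormal sequence. Let $\|\cdot\|_2$ be the $\ell^2$ norm or the Hilbert norm, respectively, so that $\|x\|_2\le\|x\|$.

**Step 1: parameters.** Let $\nu=\min\{\kappa/4,\ h^{s/(s+1)}\}$. Assume for now that $\nu\ge16$, and that $\alpha\ge1/2$ if $s=2$. We use $J$ chains, of lengths $N_1,\dots,N_J$.

- If $s=2$ and $\alpha=1/2$, take $J=\lfloor\log_{16}\nu\rfloor$ and $N_j=4^{j-1}$.
- Otherwise take $J=1$ and $N_1=\lfloor\nu\rfloor$.

In both cases $N_j\le\kappa/4$ and $N_j^{1+1/s}J^{1/s}\le h$. Define
$$a_j=8\varepsilon(JN_j)^{-1/s},\qquad\eta_j=\frac{2N_j}\kappa,\qquad\delta_j=2\eta_ja_j,\qquad\bar l_j=(4\delta_j)^{-p}.$$
Then $\eta_j\le c_0:=1-2/\kappa$ and $\eta_j/a_j\le M/4$. If $J>1$, then $\delta_{j+1}=2\delta_j$ and $\bar l_{j+1}=\bar l_j/4$. The product
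$$w:=N_j\bar l_j=\Big(\frac{\kappa}{128\varepsilon}\Big)^pJ^{p/s}N_j^{1-p(1-1/s)}$$
does not depend on $j$. We will show that the budget $B:=Jw/4$ is insufficient. It satisfies
$$B\simeq(\kappa/\varepsilon)^p\,\nu\quad(s=1),\qquad B\simeq(\kappa/\varepsilon)^p\Lambda(\nu)\quad(s=2). \tag{13}$$

**Step 2: the map.** Fix $J$ disjoint blocks of $n$ coordinates, with $n$ large. Independently in each block $j$, choose a uniformly random ordered list of $N_j$ distinct coordinates, called *links*. Write $e_{j,i}$ for their unit vectors and $x_{j,i}$ for the corresponding coordinates of $x$. By convention $x_{j,0}:=a_j$. Let $d=\sum_jN_j$.

Let $\psi_j$ be the odd function with $\psi_j'(t)=\min\{1,\max\{0,2-|t|/a_j\}\}$. Then $\psi_j(t)=t$ for $|t|\le a_j$, $|\psi_j(t)|\le\min\{|t|,2a_j\}$, and $\psi_j'$ is $1/a_j$-Lipschitz. Put
$$G(x)=\sum_{j=1}^J\sum_{i=1}^{N_j}\eta_j\psi_j(x_{j,i-1})\,e_{j,i},\qquad\Psi(x)=Dx+\chi(x)G(x). \tag{14}$$
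Here $D$ multiplies block $j$ by $c_0-\eta_j\ge0$ and vanishes off the blocks. The cutoff is $\chi(x)=\chi_0(\|x\|_2^2/\Omega^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$.

We have $\|G(x)\|\le\bar G:=\sum_jN_j\delta_j$. On block $j$, the derivative $G'(x)$ is a weighted shift with weights in $[0,\eta_j]$. Hence $\|G'(x)\|\le1$ and $\|D+\chi(x)G'(x)\|\le c_0$. Also, $G'$ is Lipschitz with constant $\max_j\eta_j/a_j\le M/4$.

The first and second derivatives of $\chi$ are $O(\Omega^{-1})$ and $O(\Omega^{-2})$. We can therefore fix $\Omega\ge8\varepsilon$, independently of $n$ and of the links, so that $\|\Psi'(x)\|\le c$ for all $x$ and $\Psi'$ is $M$-Lipschitz.

The point
$$x_*=\sum_{j,i}a_j\Big(\frac{N_j}{N_j+1}\Big)^ie_{j,i}$$
has norm at most $8\varepsilon$, so $\chi(x_*)=1$. Substitution in (14) shows that it is the fixed point. Its coordinate at each link of chain $j$ is at least $a_j/e$.

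**Step 3: the approximations.** Fix $\zeta>0$ with $d\zeta\le B^{-\alpha}/2$ and $\zeta\le\min_ja_j/30$. Let $k_j(x)$ be the largest $i\ge1$ with $|x_{j,i}|>\zeta$, or $0$ if there is none. Put $l_{\min}=\bar G^{-p}$, and define $\Psi_l$ as follows.

- For $l>B$, let $\Psi_l=\Psi$.
- For $l\le\min\{B,l_{\min}\}$, let $\Psi_l(x)=Dx$.
- For $l_{\min}<l\le B$, use (14), keeping in chain $j$ of $G$ only the terms with $i\le k_j(x)+\mathbf 1\{l>\bar l_j\}$.

The error is at most $l^{-\alpha}$ in the first two cases. In the third, each omitted term with $i\ge k_j(x)+2$ has norm at most $\zeta$. An omitted term with $i=k_j(x)+1$ has norm at most $\delta_j$, and it is omitted only if $\delta_j\le l^{-\alpha}/4$. Since the $\delta_j$ double, the total error is at most $d\zeta+l^{-\alpha}/2\le l^{-\alpha}$. The problem therefore belongs to $\mathcal P(\kappa)$.

**Step 4: links are found one at a time.** Fix an algorithm with budget $B$, and condition on its random seed. Call a query *informative* if $l>l_{\min}$ and $\|x\|_2\le2\Omega$. There are at most $B/l_{\min}$ such queries. Every other query returns $Dx$.

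Consider a simulated run with counters $m_j$, initially zero, in which the first $m_j$ links of chain $j$ are *revealed*. At an informative query, do the following for each $j$:

1. Compute $k_j(x)$ using only the revealed links.
2. If $l>\bar l_j$ and $m_j<N_j$, reveal the next link and increase $m_j$ by one.

Then answer by the rule of Step 3 with these values of $k_j(x)$. The simulation is stopped if it would exceed the budget.

Its answers depend only on revealed links. Conditionally on the past, each unrevealed link is therefore uniform on the unrevealed coordinates of its block.

Say that a *hit* occurs if an informative query point, or an output with $\|\hat x\|_2\le2\Omega$, exceeds $\zeta$ in absolute value at a link not yet revealed. Such a point has at most $4\Omega^2/\zeta^2$ coordinates of that size. A union bound shows that the probability of a hit is at most
$$\Big(\frac B{l_{\min}}+1\Big)\frac{4d\,\Omega^2}{\zeta^2(n-d)}.$$
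None of the other parameters depends on $n$, so this is below $1/3$ for large $n$. If there is no hit, the simulated values of $k_j$ are correct, and the simulated run coincides with the true run.

**Step 5: the error.** The thresholds $\bar l_j$ are geometric, so a query of level $l$ increases $\sum_jm_j/N_j$ by at most
$$\sum_{j:\,\bar l_j<l}\bar l_j/w\le2l/w.$$
At the end of the run, $\sum_jm_j/N_j\le2B/w=J/2$.

Suppose there is no hit. If $\|\hat x\|_2>2\Omega$, the error is at least $\Omega>\varepsilon$. Otherwise the error at each unrevealed link of chain $j$ is at least $a_j/e-\zeta\ge a_j/3$, and
$$\|\hat x-x_*\|^s\ge\sum_j(N_j-m_j)\Big(\frac{a_j}3\Big)^s\ge\frac12\Big(\frac{8\varepsilon}3\Big)^s>\varepsilon^s.$$
Averaging over the seed, we find a fixed choice of links on which the algorithm succeeds with probability less than $1/3$. Hence $\mathrm{cost}_{\rm ran}(\varepsilon)\ge B$.

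**Step 6: remaining cases.** Let $s=2$. If $\nu<16$ or $\alpha<1/2$, then $\Lambda(\kappa_{\rm eff})\lesssim1$, and (c) follows from (a). Otherwise $\nu\le\kappa_{\rm eff}\le4\nu$, and (c) follows from (13).

For $s=1$, part (a) and (13) likewise give, for every $\alpha>0$,
$$\mathrm{cost}_{\rm ran}(\varepsilon)\gtrsim(\kappa/\varepsilon)^p\min\{\kappa,\ 1+\sqrt h\}.$$
This is (b) if $\alpha\le2$ or $\varepsilon\ge\kappa/M$. In the remaining case, monotonicity in the tolerance yields
$$\mathrm{cost}_{\rm ran}(\varepsilon)\ge\mathrm{cost}_{\rm ran}(\kappa/M)\gtrsim\kappa M^p=(\kappa/\varepsilon)^p\,\kappa\,(M\varepsilon/\kappa)^p .$$
Together with (a), this proves (b). ∎
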